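# Square-Root Bounds to the Rate Loss of Causal and Zero-Delay Codes for Gaussian Stationary Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variable-rate codes, unrestricted in memory, for scalar Gaussian stationary sources under average mean squared error (MSE). Derpich and Østergaard bounded the rate loss of causal and of zero-delay codes, relative to the information-theoretic causal rate-distortion function (RDF), by 0.254 and 1.254 bits/sample. We replace both constants by terms that vanish with the normalized slope $\beta$ of that function, however large the rate is. The loss is at most $0.753\sqrt\beta$ bits/sample for causal codes and at most $42\sqrt\beta$ bits/sample for zero-delay prefix-free codes. In the worst case over sources, as $\beta\to0$, the square-root order is optimal for both classes, and the leading constant for causal codes is exactly $0.7523\ldots$. Numerically, a refined form of the causal bound is within 0.011 bits/sample of the best possible for every $\beta$. We also reduce the bound on the gap between zero-delay codes and Shannon's RDF from 1.754 to 0.91 bits/sample, for every spectral density and distortion.

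## I. Introduction

A source code is causal if each reconstructed sample depends only on the present and past of the source [2]. It has zero delay if, in addition, the bits needed for each sample are delivered before the next one arrives. Let $R_c^{op}(D)$ and $R_{zd}^{op}(D)$ be the least rates of these two classes at distortion $D$. Both are lower bounded by the information-theoretic causal RDF $R_c^{it}(D)$ of Gorbunov and Pinsker [3], which is in turn lower bounded by Shannon's RDF $R(D)$.

The function $R_c^{op}$ has been characterized for memoryless sources [2] and at high resolution [4]. At general rates, dithered quantization gives $R_c^{op}\le R+0.754$ bits/sample [5], [6]. For Gaussian stationary sources, Derpich and Østergaard [1] proved that
$$R_c^{op}\le R_c^{it}+0.254,\qquad R_{zd}^{op}\le \overline{R_c^{it}}+1.254<R+1.754\quad\text{bits/sample},\tag{1}$$
where $\overline{R_c^{it}}$ is a stationary variant of $R_c^{it}$. The term 0.254 is the space-filling loss of a scalar quantizer. The additional bit is the redundancy of a prefix-free code.

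Bounds of this kind have since been obtained for vector Gauss-Markov sources [8], for linear control [9]–[11] and, with a logarithmic gap, for nonlinear systems [12]. To our knowledge, no available bound shows that the overheads in (1) can vanish, at rates bounded away from zero, for general scalar Gaussian sources. Some slack in the first overhead was known. Zamir and Feder [7] expressed the excess rate of a filtered dithered quantizer as a difference of two divergences, of which (1) keeps only the first. Magland [13] observed numerically that the corresponding Gaussian formula overestimates the entropy rate of quantized low-pass processes.

In this paper we show that both overheads are controlled by the number $\beta$ of bits that $R_c^{it}$ spends per 6.02 dB of distortion. We start with causal codes, for which we lower bound the discarded divergence (Theorem 1). We then construct an unbiased quantizer whose output bits are independent and fair, so that it has no prefix redundancy. This yields a zero-delay loss of order at most $\sqrt\beta$ (Theorem 2). The constant there is large, so we also prove the uniform bound $R_{zd}^{op}\le R+0.91$ bits/sample (Theorem 3). Finally, a converse for arbitrary causal codes shows that the dependence on $\beta$ in Theorem 1 is nearly the best possible (Theorem 4). Unlike the filter-based scheme of [1], our codes are time-varying, and those of Theorems 1 and 2 use entropy coding with memory.

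Section II contains preliminaries. Sections III and IV give the upper bounds, and Section V the converse. Examples and conclusions follow in Sections VI and VII. The proofs are in Sections VIII to XIV.

### Notation

Rates are in nats unless bits are indicated. We write $x^k=(x_1,\dots,x_k)$, $\varphi(p)=-p\ln p$ and $H_b(p)=\varphi(p)+\varphi(1-p)$. The variable $G$ is standard Gaussian with distribution function $\Phi$, and $U$ is an independent uniform variable on $[-\sqrt3,\sqrt3]$. The space-filling loss is $\kappa=\frac12\ln(\pi e/6)\simeq0.17649$, that is, $0.2546$ bits.

## II. Preliminaries

Throughout, $x_1,x_2,\dots$ is a scalar zero-mean Gaussian stationary source with positive variance and power spectral density (PSD) $S$. A reconstruction $y$ has distortion $\limsup_n \frac1n E\|x^n-y^n\|^2$. Encoder and decoder may share a random element $\Omega$ independent of the source.

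**Definition 1.** A code is *causal* if $y_k$ is a function of $(x^k,\Omega)$. It has *zero delay* if at time $k$ the encoder sends a binary word $c_k$ such that:

- $c_k$ is a function of $(x^k,\Omega)$;
- $c_k$ belongs to a prefix-free set determined by $(c^{k-1},\Omega)$;
- $y_k$ is a function of $(c^k,\Omega)$.

The rate in bits is $\limsup_n E L_n/n$, where $L_n$ is the number of bits received when $y^n$ is produced. The infimal rates at distortion at most $D$ are $R_c^{op}(D)$ and $R_{zd}^{op}(D)$.

In particular, a zero-delay encoder may remain silent only when the decoder knows beforehand that it will. The rate of any code is at least $\limsup_n H(y^n|\Omega)/n$, see [1, Sec. II].

We will design codes for one block of length $n$ and repeat them on consecutive blocks. The shared randomness can then be removed. By Carathéodory's theorem, the rate-distortion pair of a block is a convex combination of the pairs given by three fixed values of $\Omega$, and these can be time-shared.

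**Definition 2.** Let $R_c^{(n)}(D)$ be the infimum of $\frac1nI(x^n;y^n)$ subject to $E\|x^n-y^n\|^2\le nD$ and to the Markov chains $y^k\leftrightarrow x^k\leftrightarrow x_{k+1}^n$, $k<n$. Then
$$R_c^{it}(D)=\lim_n R_c^{(n)}(D)=\inf_n R_c^{(n)}(D).$$

The second equality follows from subadditivity. This finite-horizon limit is the quantity through which [1] derives the first bound in (1). It is convex and non-increasing on $(0,\infty)$, so it is continuous and has a right derivative $\partial_+R_c^{it}$.

**Definition 3.** The *normalized slope* at distortion $D$ is
$$\beta=\min\{-2D\,\partial_+R_c^{it}(D),\ \eta\},\qquad\text{where}\quad \eta=1-e^{-2R_c^{it}(D)}.$$

We need two lemmas. The first concerns the uniform-noise channel. Define
$$\Gamma(t)=I(G;\sqrt t\,G+U),\qquad c_0=\frac1{\sqrt{12}}\int H_b(\Phi(s))\,ds\simeq0.52146\ \ (0.7523\text{ bits}).$$

**Lemma 1.**

(a) If $W$ is independent of $U$ and has variance $t$, then $I(W;W+U)\le\frac\pi6\sqrt t$.

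(b) $\Gamma$ is increasing and concave, and $d\mapsto\Gamma(1/d)$ is convex.

(c) $\Gamma(t)/\sqrt t$ is non-increasing and tends to $c_0$ as $t\to0$.

The second lemma connects the slope with the linear realizations of [1]. Given an $n\times n$ matrix $A$, let $u=Ax^n$ have covariance $\Sigma$, and let $z=u+g$ with an independent $g\sim N(0,I)$. Put
$$\beta_k=\operatorname{Var}(u_k|z^n),\qquad P_k=\operatorname{Var}(u_k|z^{k-1}),\qquad \eta_k=\operatorname{Var}(u_k|z^k)=\frac{P_k}{1+P_k}.$$

**Lemma 2.** For all $D,\varepsilon>0$ there exist $n\ge1/\varepsilon$ and lower triangular matrices $A,B$ such that
$$E\|x^n-Bz\|^2\le nD,\qquad \tfrac1nI(u;z)\le R_c^{it}(D)+\varepsilon,$$
$$\tfrac1n\textstyle\sum_k\beta_k\le\beta+\varepsilon,\qquad \tfrac1n\sum_k\eta_k\le\eta+\varepsilon.$$

Thus, when the slope is small, the whole output of the test channel determines its input much more precisely than the channel noise level suggests.

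Call a vector $w$ *admissible* if the entries of $w-u$ are orthogonal to $x^n$ and to each other, and have second moments at most 1. For such $w$, the reconstruction $y=Bw$ has distortion at most $D$, and $y_k$ depends only on $w^k$. It therefore suffices to convey an admissible $w$.

## III. Upper Bound to $R_c^{op}$

For $b\in[0,1]$ define
$$\psi_1(b)=\kappa b+\frac\pi6\sqrt{b(1-b)}+\frac{1-b}2\ln(1-b),$$
$$\psi_2(b)=\min\{\kappa,\ \psi_1(\min\{b,\tfrac12\})\},\qquad \psi(b)=\min\{\Gamma(b),\psi_2(b)\}.$$

**Theorem 1.** For every Gaussian stationary source with a PSD and every $D>0$,
$$R_c^{op}(D)\le R_c^{it}(D)+\psi(\beta)\le R_c^{it}(D)+\min\{\kappa,\ c_0\sqrt\beta\}.$$

The proof is in Section X. This bound is never worse than the first one in (1). It is strictly better whenever $\beta\le0.48$.

## IV. Upper Bounds to $R_{zd}^{op}$

### A. An Unbiased Quantizer Without Prefix Redundancy

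Splitting a distribution repeatedly at its median, as in Horstein's scheme [14], produces fair bits. The resulting conditional mean is a biased reconstruction, however, and need not be admissible. We remove the bias by the randomized truncation of McLeish [15] and Rhee and Glynn [16].

> **Procedure 1.** The input is a variable $X$ with a known log-concave density $f_0$, and a number $d>0$.
>
> *Step 1.* Set $a=\sqrt{3/d}$. Draw a shared independent threshold $T$ with $\Pr(T>t)=q(t)=\min\{1,(a/t)^{3/2}\}$. Set $i=0$.
>
> *Step 2.* Let $m_i$, $\mu_i$ and $M_i$ be the median, the mean and the supremum of $f_i$. If $M_i\ge T$, set $J=i$ and go to Step 4.
>
> *Step 3.* Send $\xi_{i+1}=1\{X>m_i\}$. Let $f_{i+1}$ be the density of $X$ given $\xi^{i+1}$. Increase $i$ by one and return to Step 2.
>
> *Step 4.* The word is $c=\xi^J$, and the reconstruction is $\hat X=\mu_0+\sum_{i<J}(\mu_{i+1}-\mu_i)/q(M_i)$.

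**Lemma 3.** Procedure 1 stops almost surely and has the following properties.

(a) Given $T$, the possible words form a prefix-free set, and $H(c|T)=EJ\cdot\ln2$.

(b) $E[\hat X|X]=X$ and $E(\hat X-X)^2\le d$.

(c) Let $(X,Y)$ be independent of $T$. Suppose the density of $X$ given $Y$ is $e^{-x^2/(2b)}$ times a log-concave function of $x$. Then $H(c|Y,T)\le29\sqrt{b/d}$.

### B. A Bound That Vanishes With the Slope

By part (c), when $\beta$ is small the transmitted bits are almost determined by the output $z$ of the Gaussian test channel. Their total entropy therefore cannot exceed $I(u;z)$ by much. This gives the following result, proved in Section XII.

**Theorem 2.** For every Gaussian stationary source with a PSD and every $D>0$,
$$R_{zd}^{op}(D)\le R_c^{it}(D)+29\sqrt{\beta\min\{1,4\eta\}}\quad\text{nats/sample}.$$

The overhead is at most $42\sqrt\beta$ bits/sample. Since $\eta\le2R_c^{it}$, we also have
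$$R_{zd}^{op}/R_c^{it}\le1+83\sqrt{\beta/R_c^{it}}$$
at every positive rate. The constant has not been optimized. The overhead falls below 1.254 bits only when $\beta\min\{1,4\eta\}$ is below about $9\cdot10^{-4}$.

### C. A Uniform Bound

The next result, proved in Section XIII, improves the last bound in (1) at every slope.

**Theorem 3.** For every Gaussian stationary source with a PSD and every $D>0$,
$$R_{zd}^{op}(D)\le R(D)+0.91\quad\text{bits/sample}.$$

## V. Tightness of the Slope-Dependent Bounds

For $0<b<1$ define
$$\delta(b)=\Gamma\!\left(\frac b{1-b}\right)+\frac12\ln(1-b).$$

**Theorem 4.** Fix $b\in(0,1)$ and $D=(1-b)/b$. Consider the Gaussian source whose PSD equals $e^{2m^2}$ for $|\omega|\le\pi/m$ and 1 elsewhere. As $m\to\infty$, its normalized slope at $D$ tends to $b$, and
$$\liminf_{m\to\infty}\,[R_c^{op}(D)-R_c^{it}(D)]\ge\delta(b).$$

Hence any continuous function that can replace $\psi$ in Theorem 1 is at least $\delta$. By Lemma 1(c), both $\delta(b)$ and $\psi(b)$ are asymptotic to $c_0\sqrt b$ as $b\to0$. Because $R_{zd}^{op}\ge R_c^{op}$, the order $\sqrt\beta$ in Theorem 2 is also optimal.

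**Remark 1.** Numerically, $\psi-\delta<0.011$ bits on all of $(0,1)$. For $b\le\frac12$, put $r=\sqrt{b/(1-b)}$. Lemma 1(c) and $\Gamma(1)\simeq0.5204$ give
$$\psi(b)-\delta(b)\le\psi_1(b)-0.52\,r+\tfrac12\ln(1+r^2).$$
This elementary function has maximum $0.0072$ nats, near $r=0.44$. For $b\ge\frac12$, the quantity $\kappa-\delta(b)$ is the divergence of $\sqrt{1-b}\,U+\sqrt b\,G$ from $G$. It decreases in $b$ and equals $0.0027$ nats at $b=\frac12$.

## VI. Examples

The table gives the two bounds on the worst-case loss of causal codes, in bits/sample, rounded outward.

| $\beta$ | 0.001 | 0.01 | 0.05 | 0.1 | 0.2 | 0.5 |
|---|---|---|---|---|---|---|
| Upper bound $\psi$ | 0.024 | 0.071 | 0.143 | 0.184 | 0.225 | 0.255 |
| Lower bound $\delta$ | 0.023 | 0.068 | 0.135 | 0.174 | 0.215 | 0.250 |

The slope can be bounded without computing $R_c^{it}$. Let $D$ be below the source variance, and let $\theta$ be the water level of $R(D)$. Convexity gives $\beta\le4[R_c^{it}(D/2)-R(D)]$. Bounding $R_c^{it}(D/2)$ by the rate of an additive white Gaussian noise (AWGN) channel, we obtain
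$$\beta\le\frac1\pi\int_{-\pi}^{\pi}\ln\left(1+\frac{2\min\{S(\omega),\theta\}}D\right)d\omega.$$
If the source occupies a fraction $\rho$ of the band, Jensen's inequality gives $\beta\le2\rho\ln(1+2/\rho)$. Both overheads then vanish as $\rho\to0$, uniformly in the distortion and in the shape of the PSD.

## VII. Conclusions

For scalar Gaussian stationary sources under MSE, the rate loss of causal and of zero-delay codes relative to $R_c^{it}$ is at most of order $\sqrt\beta$, and this order is attained in the worst case. For causal codes we found the leading constant exactly. We have not determined the exact worst-case function between $\delta$ and $\psi$. Nor do we claim that the factor $\min\{1,4\eta\}$ or the constants in Theorems 2 and 3 are optimal.

## VIII. Proof of Lemma 1

Let $W$ have distribution function $F$. Put $p_1=F(s)$ and $p_2=1-F(s+\sqrt{12})$. Writing out the density of $W+U$ gives
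$$I(W;W+U)=\frac1{\sqrt{12}}\int\varphi(1-p_1-p_2)\,ds.\tag{2}$$
The function $p\mapsto\varphi(1-p)$ is concave and vanishes at 0. Hence the defect
$$\varphi(1-p_1)+\varphi(1-p_2)-\varphi(1-p_1-p_2)$$
is non-negative and non-decreasing in $p_2$. Therefore
$$\sqrt{12}\,I(W;W+U)\le\int H_b(F(s))\,ds=\int_0^1F^{-1}(p)\ln\frac p{1-p}\,dp\le\frac{\pi\sqrt t}{\sqrt3}.$$
The last step is the known Cauchy–Schwarz bound for this integral [17]. It uses that the logistic law has mean 0 and variance $\pi^2/3$. This proves (a).

For $W=\sqrt t\,G$, rescaling $s$ shows that $\sqrt{12}\,(c_0-\Gamma(t)/\sqrt t)$ is the integral of the defect with $p_1=\Phi(s)$ and $p_2=1-\Phi(s+\sqrt{12/t})$. This integral decreases to 0 as $t\downarrow0$, which proves (c).

By de Bruijn's identity, $2\Gamma'(t)$ is the Fisher information of $U+\sqrt t\,G$, which is positive and non-increasing. Next, $\Gamma(1/d)=I(U;\sqrt d\,U+G)-\frac12\ln d+\text{const}$. By [18], its second derivative is
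$$\frac1{2d^2}-\frac12E\left[\operatorname{Var}(U|\sqrt d\,U+G)^2\right].$$
The posterior of $U$ is a Gaussian of variance $1/d$ truncated to an interval, so its variance is at most $1/d$. This proves (b). ∎

## IX. Proof of Lemma 2

Fix $\varepsilon'>0$. By Definition 2 and continuity, there are $n\ge1/\varepsilon$ and a causal zero-mean $y^n$ with distortion strictly below $D$ and $\frac1nI(x^n;y^n)\le R_c^{it}(D)+\varepsilon'$.

Write $y^n=Cx^n+r$ with $r$ uncorrelated with $x^n$. Causality makes $y_k$ independent of the source innovations after time $k$, so $C$ is lower triangular. Replace $r$ by an independent Gaussian vector with the same covariance. This preserves the distortion and does not increase the mutual information [1, Lemma 1].

Add independent white Gaussian noise, weak enough to keep the distortion below $D$. The noise covariance is now nonsingular, and equals $BB^T$ with $B$ lower triangular. Taking $A=B^{-1}C$ gives the first two claims.

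Since $I(u;z)=-\frac12\sum_k\ln(1-\eta_k)$ and $\beta_k\le\eta_k$, Jensen's inequality gives
$$\bar\beta:=\tfrac1n\textstyle\sum_k\beta_k\le\tfrac1n\sum_k\eta_k\le1-e^{-2R_c^{it}(D)-2\varepsilon'}.$$

For $\lambda>1$, the reconstruction $B(u+\sqrt\lambda\,g)$ is causal and has distortion at most $\lambda D$. Using $n\bar\beta=\operatorname{tr}\Sigma(I+\Sigma)^{-1}$ and the concavity of the logarithm,
$$R_c^{it}(\lambda D)\le\frac1{2n}\ln\det\left(I+\frac\Sigma\lambda\right)\le R_c^{it}(D)+\varepsilon'-\frac12\left(1-\frac1\lambda\right)\bar\beta.$$
Hence
$$\bar\beta\le\frac{2\,[R_c^{it}(D)-R_c^{it}(\lambda D)+\varepsilon']}{1-1/\lambda}.$$
Choose first $\lambda$ close to 1 and then $\varepsilon'$ small. The right-hand side is then at most $-2D\,\partial_+R_c^{it}(D)+\varepsilon$, and the last two claims follow. ∎

## X. Proof of Theorem 1

Take $A,B$ from Lemma 2. Quantize each $u_k$ with step $\sqrt{12}$ and an independent subtractive dither. The output is $w=u+U^n$, where $U^n$ is i.i.d. uniform and independent of the source. Thus $w$ is admissible. Its entropy given the dither is $I(u;w)$ [6], and the block can be coded with at most one more bit. We bound $I(u;w)$ in two ways.

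*First bound.* Take $g$ independent of $U^n$. Given $z$, the variable $u_k$ is Gaussian with variance $\beta_k$. Hence
$$I(u;w)\le I(u;z)+\sum_kI(u_k;w_k|z)=I(u;z)+\sum_k\Gamma(\beta_k).\tag{3}$$

*Second bound.* Let $Q=(I+\Sigma)^{-1}$, so that $\alpha_k:=Q_{kk}=1-\beta_k$. The vector $v=Q^{1/2}w$ has identity covariance. Let $\mathcal D$ denote divergence from the standard Gaussian law. Then
$$I(u;w)=h(w)-h(U^n)=I(u;z)+n\kappa-\mathcal D(v).$$

We use the entropy form of the geometric Brascamp–Lieb inequality [19]. It states that if unit vectors $\theta_i$ and weights $\gamma_i\ge0$ satisfy $\sum_i\gamma_i\theta_i\theta_i^T=I$, then $\mathcal D(v)\ge\sum_i\gamma_i\mathcal D(\theta_i^Tv)$.

Let $\theta_k$ be the $k$th column of $Q^{1/2}$ divided by $\sqrt{\alpha_k}$. These are unit vectors with $\sum_k\alpha_k\theta_k\theta_k^T=Q\preceq I$. Complete the family with the spectral decomposition of $I-Q$ and discard the added terms. This gives
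$$\mathcal D(v)\ge\sum_k\alpha_k\mathcal D(\theta_k^Tv).$$

Now $\theta_k^Tv=(Qw)_k/\sqrt{\alpha_k}=\sqrt{\alpha_k}\,(U_k+W_k)$, where $W_k$ is independent of $U_k$. Since $\theta_k^Tv$ has unit variance, $W_k$ has variance $\beta_k/\alpha_k$. By Lemma 1(a),
$$\mathcal D(\theta_k^Tv)=\kappa-\tfrac12\ln\alpha_k-I(W_k;W_k+U_k)\ge\kappa-\tfrac12\ln\alpha_k-\frac\pi6\sqrt{\beta_k/\alpha_k}.$$
The divergence is also non-negative, so
$$I(u;w)\le I(u;z)+\sum_k\min\{\kappa,\psi_1(\beta_k)\}.\tag{4}$$

We have $\psi_1''(b)<0$ exactly when $b^{3/2}(1-b)^{1/2}<\pi/12$, which holds on $(0,\frac12]$. Moreover,
$$\psi_1'(\tfrac12)=\kappa+\tfrac12\ln2-\tfrac12>0,\qquad \psi_1(\tfrac12)\simeq0.17676>\kappa.$$
Thus $\psi_2$ is concave, non-decreasing and at least $\min\{\kappa,\psi_1\}$.

Apply Jensen's inequality to (3) and (4), and let $\varepsilon\to0$. This proves the first inequality of the theorem. The second follows from Lemma 1(c). ∎

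## XI. Proof of Lemma 3

Let $f$ be a log-concave density with median $m$ and supremum $M$. Its variance is at most $M^{-2}$ [20, Lemma 5.5]. A supporting line of $\ln f$ at $m$ gives
$$f(m+t)\le f(m)e^{\lambda t},\qquad|\lambda|\le2f(m).\tag{5}$$
The bound on $\lambda$ holds because each side of $m$ has mass $\frac12$.

Suppose, by symmetry, that $\lambda\ge0$. To the left of $m$ we have $f\le f(m)$. To the right we have $f'\le\lambda f$, so $M\le f(m)+\lambda/2\le2f(m)$. The two conditional densities after a split therefore have suprema $2f(m)$ and $2M$. Consequently,
$$M_i\le M_{i+1}\le2M_i,\qquad E[M_{i+1}-M_i\,|\,\xi^i]=f_i(m_i).\tag{6}$$

Continue the bisection indefinitely, regardless of $T$. At each step $M_i$ doubles with conditional probability at least $\frac12$. Thus $M_i\to\infty$ almost surely, the procedure stops, and $\mu_i\to X$ in mean square.

*(a)* Given $T$, the length $J$ is a stopping time of independent fair bits. The words are therefore prefix-free, and a word of length $j$ has probability $2^{-j}$.

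*(b)* Put $\Delta_i=\mu_{i+1}-\mu_i$. By (6), $\{J>i\}=\{M_i<T\}$, so
$$\hat X-X=\sum_{i\ge0}\Delta_i\left(\frac{1\{M_i<T\}}{q(M_i)}-1\right).$$
Each term has zero mean given $X$. Given $T$, the terms are martingale differences, so they are orthogonal.

Let $\phi=1/q-1$ and $J(t)=\min\{i:M_i\ge t\}$. The second moments of the terms sum to
$$E\sum_i\Delta_i^2\phi(M_i)=\int_a^\infty\phi'(t)\,E\operatorname{Var}(X|\xi^{J(t)})\,dt\le\int_a^\infty\frac{3t^{1/2}}{2a^{3/2}}\,\frac{dt}{t^2}=\frac3{a^2}=d.$$
The series thus converges in mean square, and (b) follows.

*(c)* Given $(Y,\xi^i)$, the density of $X$ is still $e^{-x^2/(2b)}$ times a log-concave function. Caffarelli's contraction theorem [21] states that such a law is the image of $G$ under an increasing $\sqrt b$-Lipschitz map.

If the next bit is not already determined, let $s$ be the preimage of $m_i$ under this map. The bit has entropy $H_b(\Phi(s))$, and $|X-m_i|\le\sqrt b\,|G-s|$. Therefore
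$$\frac{H_b(\Phi(s))}{\ln2}\le\sqrt{4\Phi(s)(1-\Phi(s))}\le e^{-s^2/4}=\sqrt2\,Ee^{-(G-s)^2/2}\le\sqrt2\,E\left[e^{-(X-m_i)^2/(2b)}\,\middle|\,Y,\xi^i\right].$$
The second inequality is equivalent to $\Pr(|G|\le|s|)^2\ge1-e^{-s^2/2}$, which holds because a square contains its inscribed disc. If the bit is determined, its entropy is zero and the final bound is trivial.

Average over $Y$, use (5), and put $\epsilon=\sqrt b\,f_i(m_i)$. Given the value of $\xi^i$, the entropy of the next bit conditioned on $Y$ is at most
$$\min\{1,\ 2\sqrt\pi\,\epsilon\,e^{2\epsilon^2}\}\le4.02\,\epsilon\quad\text{bits},$$
as is seen by separating the cases $\epsilon\le\frac14$ and $\epsilon>\frac14$.

Finally, $M_J<2T$ whenever $J\ge1$. Hence (6) gives
$$E\sum_{i<J}f_i(m_i)=E[M_J-M_0]\le2ET=6a.$$
By the chain rule, $H(c|Y,T)\le4.02\ln2\cdot6\sqrt{3b/d}\le29\sqrt{b/d}$. ∎

## XII. Proof of Theorem 2

Take $A,B$ from Lemma 2. If $P_k=0$, then $u_k=0$, so we send nothing and set $w_k=0$. Otherwise define
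$$(p_k,d_k)=\begin{cases}(1,1),&P_k\ge1,\\(2\eta_k,P_k),&P_k<1.\end{cases}$$

At time $k$, toss a shared coin $\chi_k\in\{0,1\}$ with mean $p_k$. If $\chi_k=1$, apply Procedure 1 to $X=u_k$, with $d=d_k$, a fresh threshold, and $f_0$ the density of $u_k$ given the earlier words and the earlier shared randomness. If $\chi_k=0$, send nothing. The decoder forms
$$w_k=\mu_0+\frac{\chi_k}{p_k}(\hat X-\mu_0).$$

*Lemma 3 applies.* Given $\Omega$, the words $c^{k-1}$ reveal exactly that $u^{k-1}$ lies in a certain box. By Prékopa's theorem [22], marginals of log-concave functions are log-concave. Hence the conditional probability of this box given $u_k$ is log-concave in $u_k$, and $f_0$ is log-concave.

The same argument applies after conditioning on $z$, in which case $u_k$ has prior variance $\beta_k$. So the hypothesis of Lemma 3(c) holds with $Y=z$ and $b=\beta_k$. The vector $z$ is used only in the analysis.

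*The vector $w$ is admissible.* By Lemma 3(b), $w_k-u_k$ has zero mean given the source and the earlier randomness. This gives the required orthogonality.

Suppose inductively that the earlier errors have second moments at most 1. The optimal linear predictor of $u_k$ from $z^{k-1}$, applied to $w^{k-1}$, then has MSE at most $P_k$. Hence $E(u_k-\mu_0)^2\le P_k$, and
$$E(w_k-u_k)^2\le\left(\frac1{p_k}-1\right)P_k+\frac{d_k}{p_k}=1.$$

*Rate.* By Lemma 3(a), the expected total length, in nats, is $H(c^n|\Omega)$. The words are functions of $(u,\Omega)$. Data processing and Lemma 3(c) give
$$H(c^n|\Omega)=I(z;c^n|\Omega)+\sum_kH(c_k|z,c^{k-1},\Omega)\le I(u;z)+29\sum_kp_k\sqrt{\beta_k/d_k}.$$
The ratio $p_k^2/d_k$ equals 1 if $\eta_k\ge\frac12$, and $4\eta_k(1-\eta_k)$ otherwise. In both cases it is at most $\min\{1,4\eta_k\}$. By the Cauchy–Schwarz inequality and Lemma 2, the rate is at most
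$$R_c^{it}(D)+\varepsilon+29\sqrt{(\beta+\varepsilon)\min\{1,4(\eta+\varepsilon)\}}.$$
Letting $\varepsilon\to0$ completes the proof. ∎

## XIII. Proof of Theorem 3

In this section rates are in bits. We first treat one sample and then a block.

### A. Coding One Sample

Let $V$ be symmetric and unimodal with variance $(K-1)d$. Quantize it with step $\Delta=\sqrt{12d}$ and subtractive dither, obtaining $W=V+\sqrt d\,U$. We claim that for $K\ge5$ there is a prefix-free code for $W$, given the shared randomness, whose mean length is at most a number $\Lambda(K)$ satisfying
$$\Lambda(5)=\frac{13}8,\qquad\Lambda(K)-\frac12\log_2\frac{K^2}{2K-1}\le0.91.\tag{7}$$

Given the dither, $W$ is almost surely determined by its rank $j=\lceil2|W|/\Delta\rceil$. We encode $j$ using one of the following length sequences, each with Kraft sum 1:
$$\mathsf A=(1,2,3,4,\dots),\qquad\mathsf B=(2,2,2,3,4,5,\dots),$$
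$$\mathsf C=(2,2,3,3,3,4,5,6,\dots),\qquad\mathsf F=(2,3,3,3,3,4,4,5,5,6,6,\dots).$$
Let $\mathsf M$ use $\mathsf A$ with probability $\frac14$ and $\mathsf B$ otherwise. Its mean lengths are $(1.75,\,2,\,2.25,\,3.25,\,4.25,\dots)$.

Sums of independent symmetric unimodal variables are symmetric unimodal, and such variables are scale mixtures of centered uniform ones [23]. Thus $2|V|/\Delta$ is uniform on $[0,T]$ for a random $T$ with $ET^2=K-1$. The same holds for $2|W|/\Delta$, with $ET^2=K$.

*Code $\mathsf A$.* Given $2|V|/\Delta=t$, the mean length is $1+t/2+(t-1)_+/2$. Its average over $[0,T]$ is $1+T/4+(T-1)_+^2/(4T)$. This is at most each of
$$\frac{19}{16}+\frac7{64}T^2\qquad\text{and}\qquad\frac{11}8+\frac{17}{216}T^2.$$
For $T\le1$ this is immediate. For $T\ge1$ the differences are $(T-2)^2(7T-4)/(64T)$ and $(T-3)^2(17T-6)/(216T)$.

*Codes $\mathsf M,\mathsf C,\mathsf F$.* Lengths $\ell_j$ give a mean length of at most $a+bK$ provided that
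$$\int_0^T\ell_{\lceil t\rceil}\,dt\le aT+bT^3\quad\text{for all }T>0.\tag{8}$$
On $(j-1,j]$ the left side is $\ell_jT-o_j$, where $o_j=\sum_{i<j}(\ell_j-\ell_i)$. Maximizing over $T$ shows that (8) holds there if $\ell_j\le a$ or $(\ell_j-a)^3/o_j^2\le27b/4$. The table checks this for $j\le12$.

| Code | $a$ | $b$ | Largest $(\ell_j-a)^3/o_j^2$ | $27b/4$ |
|---|---|---|---|---|
| $\mathsf M$ | 1.75 | 0.0391 | 0.26375 $(j=6)$ | 0.26392 |
| $\mathsf C$ | 2.2 | 0.0212 | 0.14253 $(j=10)$ | 0.1431 |
| $\mathsf F$ | 2.56 | 0.0128 | 0.08596 $(j=8)$ | 0.0864 |

For $T\ge12$, all three codes satisfy $\ell_{\lceil T\rceil}\le a+3bT^2$, so (8) continues to hold.

The left side of (7) is convex for $K\ge5$ when $\Lambda$ is affine. So is its upper bound $\Lambda(K)-\frac12\log_2K+\frac12$. It therefore suffices to check endpoints. The last column below lists the left side of (7) in the first three rows, and its upper bound in the last three, rounded up.

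| Range of $K$ | $\Lambda(K)$ | Endpoint values |
|---|---|---|
| $[5,8]$ | $19/16+7(K-1)/64$ | 0.889, 0.907 |
| $[8,11.5]$ | $11/8+17(K-1)/216$ | 0.880, 0.908 |
| $[11.5,13]$ | $1.75+0.0391K$ | 0.906, 0.880 |
| $[13,25]$ | $1.75+0.0391K$ | 0.909, 0.906 |
| $[25,45]$ | $2.2+0.0212K$ | 0.909, 0.909 |
| $[45,52]$ | $2.56+0.0128K$ | 0.891, 0.876 |

If $\ell$ satisfies (8) with $(a,b)$, then $\ell'_j=1+\ell_{\lceil j/2\rceil}$ has the same Kraft sum and satisfies (8) with $(a+1,b/4)$. We may thus take $\Lambda(4K)=\Lambda(K)+1$ for $K\ge13$. This proves (7).

### B. Coding a Block

Choose $n$ and a non-causal reproduction $\hat x^n$ with $I(x^n;\hat x^n)\le n(R(D)+\varepsilon)$ and $\sum_kD_k\le nD$, where $D_k=E(x_k-\hat x_k)^2>0$.

At time $k$ we either skip the sample or convey $w_k=x_k+\sqrt{d_k}\,U_k$ by dithered quantization of the linear prediction error. The schedule of skips and noise variances depends only on shared coins. Let $\Pi_k$ be the variance of the error in predicting $x_k$ linearly from the earlier outputs, given the earlier schedule. Put $r_k=D_k/\Pi_k$ and $d_k=\Pi_k/(K_k-1)$, where $K_k=1$ means a skip. Choose $K_k$ as follows:

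- if $r_k\ge1$, skip;
- if $r_k\le\frac15$, take $K_k=1/r_k$;
- otherwise, take $K_k=5$ with probability $p=\frac54(1-r_k)$, and skip with probability $1-p$.

The linear estimate of $x_k$ has MSE $\Pi_k/K_k$, whose mean is at most $D_k$. Given the schedule, the prediction error is a sum of independent Gaussian and uniform variables. So (7) applies, with $\Lambda(1)=0$.

Fix a schedule, and let $\tilde w$ be the outputs obtained when the uniform noise is replaced by Gaussian noise. Following the comparison in [6],
$$\sum_k\tfrac12\log_2K_k=I(x^n;\tilde w)\le I(x^n;\hat x^n)+I(x^n;\tilde w|\hat x^n)\le I(x^n;\hat x^n)+\sum_k\tfrac12\log_2\left(1+\frac{D_k}{d_k}\right).$$
The expected total length is therefore at most
$$I(x^n;\hat x^n)+\sum_kE\left[\Lambda(K_k)+\tfrac12\log_2\frac{1+(K_k-1)r_k}{K_k}\right].$$

Condition each summand on the earlier schedule. In the first case it is zero. In the second it is at most 0.91, by (7). In the third it equals
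$$p\left[\tfrac{13}8+\tfrac12\log_2(1-0.64p)\right].$$
This function is concave on $[0,1]$. At $p=0.9$ its value is below $0.9055$ and its derivative lies in $(0,0.03)$, so it never exceeds 0.91. Letting $\varepsilon\to0$ completes the proof. ∎

## XIV. Proof of Theorem 4

We begin with a single-sample bound. Part (a) is a form of Steinberg's common-reconstruction converse [24]. The use of rearrangement to bound entropies in part (b) follows Wang and Madiman [25].

**Lemma 4.** Let $X=X_0+G$, where $X_0\sim N(0,K-1)$ is independent of $G$ and $K>1$. Suppose that $Y\leftrightarrow X\leftrightarrow X_0$ and $E(X-Y)^2=d$.

(a) $I(X;Y|X_0)\ge\frac12\ln(1+1/d)-\frac12\ln\frac K{K-1}$.

(b) If $Y$ is a countably-valued function of $X$, then $I(X;Y|X_0)\ge\Gamma(1/d)-\Gamma\!\left(\frac3{K-1}\right)$.

*Proof.* Let $\zeta=K/(K-1)>1$. Then $\zeta X_0=X+Z$, with $Z\sim N(0,\zeta)$ independent of $(X,Y)$.

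For (a) we may assume $I(X;Y)<\infty$. Then
$$I(X;Y|X_0)=h(X+Z|Y)-h(X|Y)-\tfrac12\ln\zeta.$$
The conditional entropy power inequality and $h(X|Y)\le\frac12\ln(2\pi ed)$ give the claim.

For (b), given a set $A$ of finite measure, put $p_A(s)=\Pr(s-Z\in A)$ and $F(A)=\int\varphi(p_A)$. Let $A^*$ be the centered interval of the same measure. The Riesz rearrangement inequality [26, Thm. 3.7] gives $\int_Ep_A\le\int_{E^*}p_{A^*}$ for every set $E$ of finite measure. Taking $E=\{p_A>c\}$ yields
$$\int(p_A-c)_+\le\int(p_{A^*}-c)_+\qquad(c>0).$$
Both $p_A$ and $p_{A^*}$ integrate to $|A|$, and $\varphi(p)=\int_0^1(\min\{p,c\}-pc)\,dc/c$. Together with (2), this gives
$$F(A)\ge F(A^*)=|A|\,\Gamma(12\zeta/|A|^2).\tag{9}$$

Represent $X$ as uniform on $[-T,T]$, where $T^2/K$ is chi-square with three degrees of freedom and $(X,T)$ is independent of $Z$. Then $ET^{-2}=1/K$. Given $T$, the level sets of $Y$ partition $[-T,T]$ into cells $A_i$, and
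$$H(Y|X+Z,T)=E\left[\frac{\sum_iF(A_i)-F([-T,T])}{2T}\right].$$

Let $L$ be the measure of the cell containing $X$. Since $\int_A(x-y)^2dx\ge|A|^3/12$, we have $EL^2/12\le d$. By (9), Lemma 1(b) and Jensen's inequality,
$$I(X;Y|X_0)\ge H(Y|X+Z,T)\ge E\,\Gamma\!\left(\frac{12\zeta}{L^2}\right)-E\,\Gamma\!\left(\frac{3\zeta}{T^2}\right)\ge\Gamma\!\left(\frac1d\right)-\Gamma\!\left(\frac3{K-1}\right).$$
This proves the lemma. ∎

Write the source of Theorem 4 as $x=s+v$. Here $v$ is i.i.d. standard Gaussian, and $s$ is an independent Gaussian process with PSD $S-1$. For fixed $D'>0$ and large $m$, Shannon's RDF of $s$ is
$$R_s(D')=\frac1{2m}\ln\frac{e^{2m^2}-1}{mD'}=m-o(1).$$

Let $y^n$ be a causal reconstruction with distortion $D_n$, conditionally independent of $s$ given $(x^n,\Omega)$. As a reconstruction of $s^n$, it has distortion at most $(1+\sqrt{D_n})^2$. Hence
$$I(x^n;y^n|\Omega)=I(s^n;y^n|\Omega)+I(x^n;y^n|s^n,\Omega)\ge nR_s\big((1+\sqrt{D_n})^2\big)+\sum_kI(x_k;y_k|s_k,x^{k-1},\Omega).\tag{10}$$
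For the last sum we used the chain rule and the following fact. By causality and the independence of $v_k$, the law of $(x_k,y_k)$ given $(s^n,x^{k-1},\Omega)$ depends on $s^n$ only through $s_k$.

Given $(x^{k-1},\Omega)$, the sample $x_k$ is Gaussian. Its variance is at least $e^{2m}$, by the Kolmogorov–Szegő formula. After centering, Lemma 4 applies with $X_0=s_k$. Its bounds are convex in $d$, so they can be averaged over the conditioning and over $k$.

Using Lemma 4(a) in (10), with $\Omega$ constant, gives
$$R_c^{it}(D)\ge m+\tfrac12\ln(1+1/D)-o(1)$$
for every fixed $D>0$. Conversely, since $S\ge1$, the AWGN channel gives
$$R_c^{it}(D)\le\frac1{4\pi}\int_{-\pi}^\pi\ln(1+S/D)\,d\omega\le m+\tfrac12\ln(1+1/D).$$
The convex functions $R_c^{it}-m$ thus converge pointwise to a differentiable limit, so their right derivatives converge to its derivative. Also $\eta\to1$. It follows that $\beta\to1/(1+D)=b$.

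For a causal code of finite rate, $y_k$ is a countably-valued function of $x_k$ given $(x^{k-1},\Omega)$. Moreover, the left side of (10) equals $H(y^n|\Omega)$. Using Lemma 4(b) and letting $n\to\infty$, we obtain
$$R_c^{op}(D)\ge m+\Gamma(1/D)-o(1).$$
Subtracting the upper bound on $R_c^{it}(D)$ and substituting $D=(1-b)/b$ completes the proof. ∎
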